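# The information reserve of a conditional acceptability functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

A version-independent acceptability functional is information monotone if its conditional values form a submartingale in every filtration. Several standard functionals lack this property. We ask whether their expected downward revisions have a bounded sum when information arrives in arbitrarily many steps, and call the least upper bound the information reserve. For positively homogeneous functionals that are finite on some $L_p$, $p<\infty$, three properties are shown to be equivalent: the reserve is bounded on payoffs in $[0,1]$; on these payoffs the functional is a difference of two bounded information-monotone ones; the conditional values of every bounded payoff form a semimartingale. Expectiles and mean-semideviations have these properties, while an explicit coherent functional does not. For the mean-semideviation of order $p>1$ the reserve is at most a constant times the $L_p$-norm. For $p=1$ we determine exactly which nonnegative integrable payoffs have a finite reserve. The optimal moment condition is $L\log\log L$.

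**Key words:** Acceptability functional, conditional risk mapping, information monotonicity, semimartingale, difference of convex functions, expectile, semideviation

## 1 Introduction

The risk of a future payoff is assessed many times before the payoff is known, and each assessment uses more information than the previous one. Since the work of Artzner, Delbaen, Eber and Heath [2], such assessments have been described by axioms (see [10]). In the terminology of Pflug and Römisch [15], a real functional $\mathcal A$ of random payoffs is an *acceptability functional* if it satisfies

(A1) *Translation-equivariance.* $\mathcal A(Y+c)=\mathcal A(Y)+c$ for $c\in\mathbb R$,

(A2) *Concavity.* $Y\mapsto\mathcal A(Y)$ is concave,

(A3) *Monotonicity.* $\mathcal A(Y)\le\mathcal A(Y')$ whenever $Y\le Y'$.

The standard example is the average value-at-risk $\mathbb{AV@R}_\alpha(Y)=\sup_c\{c-\frac1\alpha\mathbb E[c-Y]_+\}$.

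All functionals below are *version-independent*, that is, functions of the law of $Y$. The conditional value $\mathcal A(Y|\mathcal G)$ is obtained by inserting the conditional law of $Y$ given $\mathcal G$. These conditional mappings are the building blocks of multi-period functionals [4, 15]. Following [15, Remark 2.1], we call a Borel function $\mathcal B$ of the law *information monotone* if $\mathcal B(Y|\mathcal F_t)$ is a submartingale for every $Y$ in its domain and every filtration. Such a function is convex under mixtures of laws.

Earlier work asks whether or not the property holds. Acciaio and Svindland [1] study convexity under mixtures, which is automatic for comonotone additive functionals but not in general. Kovacevic and Pflug [12] show that few nested compositions are monotone in the filtration. The property is restrictive even without nesting: among the mean-deviation functionals considered in Proposition 2.4, only those built on the variance have it.

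In this paper we ask how large the failure can become. If one piece of news lowers the expected acceptability, then a payoff disclosed in many small pieces may be marked down many times. Is the sum of the expected markdowns bounded, uniformly in the number of periods and in the filtration? We call its supremum the *information reserve* $\mathcal N(Y)$. Our results are as follows.

- Let $\mathcal A$ be positively homogeneous and finite on some $L_p$, $p<\infty$. Then $\mathcal N(Y)\le C\|Y\|_\infty$ holds if and only if $\mathcal A(Y|\mathcal F_t)$ is a semimartingale for all bounded $Y$, and it suffices to test this in the Brownian filtration (Theorem 3.1).
- These conditions can fail. For $L_1$-Lipschitz functionals and payoffs in $[0,1]$, the worst growth of the markdowns over $T$ periods has the exact order $\sqrt T$ (Example 3.2, Proposition 3.3).
- On each bounded range of payoffs the reserve is bounded for a class of implicitly defined functionals. It contains the expectiles and the shortfall functionals with finite concave utility (Theorem 4.2).
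- For the mean-semideviation of order $p>1$ we have $\mathcal N(Y)\le C_p\|Y\|_p$. For $p=1$ and integrable $Y\ge0$, the reserve is finite exactly when an entropy series converges (Theorems 4.4 and 4.5).

Several ideas come from other fields. Çinlar, Jacod, Protter and Sharpe [7] showed that a function of one-dimensional Brownian motion is a semimartingale exactly when it is a difference of convex functions. Theorem 3.1 is a counterpart for functions of conditional laws. Kalton, Konyagin and Veselý [11, Lemma 2.4] characterize differences of convex functions on Banach spaces by a martingale inequality, and Proposition 2.3 adapts their construction. The Itô formula of [8] covers smooth functions of Brownian measure-valued martingales, but expectiles and the absolute semideviation are not smooth. For them we use chaining over the space variable, as Barlow and Yor [3] did for local times.

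We write $[u]_\pm$ for the positive and negative parts, $\mathbb E_t$ for conditional expectation at time $t$, and $\Delta X_t=X_t-X_{t-1}$. In the estimates of Section 4, $C$ is an absolute constant and $C_p$ depends only on $p$. Both may change from line to line. Standard facts on semimartingales and local times are taken from [9, 16].

Section 2 introduces the reserve. Section 3 contains the characterization and the negative results. Section 4 proves the bounds for concrete functionals.

## 2 The information reserve

Fix $p\in[1,\infty)$. Let $\mathcal P$ be either the set of laws with finite $p$-th moment or the set $\mathcal P(I)$ of laws on a compact interval $I$, with the Wasserstein distance of order $p$. In this section we assume only that $\mathcal A:\mathcal P\to\mathbb R$ satisfies

(L) **Lipschitz continuity.** $|\mathcal A(Y)-\mathcal A(Y')|\le\lambda\|Y-Y'\|_p$ for some constant $\lambda$.

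An acceptability functional that is finite on $L_p$ of a nonatomic space is continuous [17, Proposition 3.1]. If it is also positively homogeneous, it therefore satisfies (L).

A *model* is a probability space with a random variable $Y$ whose law is in $\mathcal P$ and a filtration $\mathfrak F=(\mathcal F_0,\dots,\mathcal F_T)$ with trivial $\mathcal F_0$. A model on a finite probability space is a *tree*. We put
$$X_t=\mathcal A(Y|\mathcal F_t),\qquad a_t=\mathbb E_{t-1}X_t-X_{t-1},\qquad \Lambda(Y;\mathfrak F)=\mathbb E\sum_{t=1}^T[a_t]_- .$$

**Definition 2.1** *The information reserve $\mathcal N(Y)\in[0,\infty]$ is the supremum of $\Lambda$ over all models, of any length, whose payoff has the law of $Y$.*

If $\mathcal A$ satisfies (A1), then $\mathcal N$ is translation invariant. If $\mathcal A$ is positively homogeneous, so is $\mathcal N$.

**Lemma 2.2 (Reduction to trees)** *Let $(Y;\mathfrak F)$ be a model, and let $Y_n\to Y$ in $L_p$, where each $Y_n$ takes finitely many values and has its law in $\mathcal P$. Then there are filtrations $\mathfrak F^n$ of finite σ-fields with $\Lambda(Y_n;\mathfrak F^n)\to\Lambda(Y;\mathfrak F)$.*

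**Proof.** Applying (L) to conditional laws gives
$$|\Lambda(Y;\mathfrak F)-\Lambda(Y';\mathfrak F)|\le2T\lambda\|Y-Y'\|_p. \tag{1}$$
It remains to approximate the filtration when $Y$ takes finitely many values $y_i$. Let $\mathcal G_t\subseteq\mathcal F_t$ be generated by the bounded variables $\mathbb P(Y=y_i|\mathcal F_s)$ and $\mathbb E_sX_{(s+1)\wedge T}$, $s\le t$, rounded down to $\varepsilon\mathbb Z$. As $\varepsilon\to0$, we have $\mathbb P(Y=y_i|\mathcal G_t)\to\mathbb P(Y=y_i|\mathcal F_t)$ uniformly. Hence $\mathcal A(Y|\mathcal G_t)\to X_t$ and $\mathbb E[\mathcal A(Y|\mathcal G_{t+1})|\mathcal G_t]\to\mathbb E_tX_{t+1}$ uniformly. □

Let $(\mathcal W_s)$ be the augmented filtration of a one-dimensional Brownian motion. Every tree can be realized in it at prescribed times $s_0<\dots<s_{T+1}$. The increment over $[s_{t-1},s_t]$ selects the $t$-th branch, and the last increment selects the value of $Y$.

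**Proposition 2.3 (Decomposition)** *The functional $\mathcal N$ is lower semicontinuous, and for every σ-field $\mathcal G$*
$$\mathcal N(Y)\ge\mathbb E\,\mathcal N(Y|\mathcal G)+\big[\mathbb E\,\mathcal A(Y|\mathcal G)-\mathcal A(Y)\big]_- . \tag{2}$$
*If $\mathcal N$ is finite on $\mathcal P$, it is the smallest $\mathcal R\ge0$ for which both $-\mathcal R$ and $\mathcal A-\mathcal R$ are information monotone.*

**Proof.** Let $\mu_n\to\mu$ in $\mathcal P$. Any model for $\mu$, enlarged by an independent uniform variable, carries variables $Y_n$ with laws $\mu_n$ and $Y_n\to Y$ in $L_p$. So (1) yields lower semicontinuity.

If $\mathcal G$ is finite, reveal its atom first and then run, on each atom, an arbitrary model for the conditional law. This proves (2). For general $\mathcal G$, take finite σ-fields $\mathcal G_n$ increasing to the σ-field generated by the conditional law of $Y$ given $\mathcal G$. By martingale convergence the conditional laws converge a.s. in $\mathcal P$, and by (L) the variables $\mathcal A(Y|\mathcal G_n)$ are uniformly integrable. Now (2) follows from Fatou's lemma.

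If $\mathcal N$ is finite, (2) applied under conditional laws shows that $-\mathcal N$ and $\mathcal A-\mathcal N$ are information monotone. If $\mathcal R\ge0$ has the same two properties and $R_t=\mathcal R(Y|\mathcal F_t)$, then $[a_t]_-\le R_{t-1}-\mathbb E_{t-1}R_t$. Summation gives $\Lambda\le\mathcal R(Y)$. □

Thus $\mathcal N$ is the least reserve that is released on average as information arrives and whose deduction restores information monotonicity. We do not claim that $\mathcal A-\mathcal N$ satisfies (A2) or (A3).

For $p\ge1$ and $\kappa\in[0,1]$ define
$$\mathcal A_{p,\kappa}(Y)=\mathbb EY-\big(\mathbb E\,h_{p,\kappa}(\mathbb EY-Y)\big)^{1/p},\qquad h_{p,\kappa}(u)=[u]_+^p+\kappa[u]_-^p .$$
These functionals satisfy (A1), (A2) and (L). The *mean-semideviation* $\mathcal A_{p,0}$ also satisfies (A3). The next result shows that the information monotonicity asserted in [15, Example 2.9 (a), (c)] does not hold in general.

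**Proposition 2.4** *Let $h:\mathbb R\to[0,\infty)$ be convex with $h(0)=0$. On bounded payoffs, $\mathbb EY-\mathbb E\,h(\mathbb EY-Y)$ is information monotone if and only if $h(u)=cu^2$, and $\mathcal A_{p,\kappa}$ is information monotone if and only if $p=2$ and $\kappa=1$.*

**Proof.** The conditional variance and its square root are supermartingales, which gives sufficiency.

For necessity let $U(\mu)=\int h(m_\mu-y)\,d\mu(y)$, where $m_\mu$ is the mean. In the first case put $\Phi=U$. In the second put $\Phi=U^{1/p}$ with $h=h_{p,\kappa}$. Then $\Phi$ is concave.

Take a finite set of points $y$, of both signs, at which $h'(-y)$ exists, and a law $\mu$ with this support and mean zero. Let $\nu$ be a signed measure on the same set that annihilates $1$ and $y$, and in the second case also $h(-y)$. Then $\Phi$ is affine along $\mu+s\nu$ for small $|s|$. By concavity its gradient is the same at all these points. The derivative of $U$ at $\mu+s\nu$ in a direction $\eta$ of mass zero is
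$$\int h(-y)\,d\eta+\int y\,d\eta\int h'(-y)\,d(\mu+s\nu).$$
Hence $\int h'(-y)\,d\nu=0$.

In the first case it follows that $h'$ is affine, so $h(u)=cu^2$. In the second case $h'$ is a linear combination of $1$, $u$ and $h$, so $h$ is analytic. This forces $h(u)=u^p$ with even $p$, and then $p=2$. □

**Example 2.5** Let $Y=\xi\zeta$, where $\xi$ is a fair sign and $\zeta\in\{0,1\}$ is independent of $\xi$ with mean $1/4$. Then $\mathcal A_{1,0}(Y)=-1/8$, but $\mathbb E\,\mathcal A_{1,0}(Y|\xi)=-3/16$.

## 3 Information reserves and semimartingales

In continuous time we consider filtrations satisfying the usual conditions and take weakly càdlàg versions of the conditional laws. By (L), the process $\mathcal A(Y|\mathcal F_s)$ is then càdlàg for bounded $Y$.

**Theorem 3.1 (Characterization)** *Let $\mathcal A$ be a version-independent, positively homogeneous acceptability functional that is finite on $L_p$ for some $p<\infty$. The following are equivalent.*

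(i) *$\mathcal N(Y)\le c\,\|Y\|_\infty$ for some constant $c$ and all bounded $Y$.*

(ii) *On $\mathcal P([0,1])$ one has $\mathcal A=\mathcal B_1-\mathcal B_2$ with bounded information-monotone $\mathcal B_1,\mathcal B_2$.*

(iii) *$\mathcal A(Y|\mathcal F_s)$ is a semimartingale for every bounded $Y$ and every filtration.*

(iv) *$\mathcal A(Y|\mathcal W_s)$, $0\le s\le1$, is a semimartingale for every bounded $\mathcal W_1$-measurable $Y$.*

**Proof.** Proposition 2.3 gives (i)⇒(ii). Under (ii), $[a_t]_-$ is at most the drift of $\mathcal B_2(Y|\mathcal F_t)$. So $\mathcal N$ is bounded on $\mathcal P([0,1])$ by the oscillation of $\mathcal B_2$, and (i) follows by translation and scaling. Under (i), the sums $\mathbb E\sum|a_t|=2\Lambda+\mathbb EX_T-X_0$ are bounded over all partitions of the time axis. The process is thus a quasimartingale, which proves (iii). Clearly (iii) implies (iv).

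Assume now that (i) fails. We disprove (iv) in three steps. All trees in this proof have payoffs in $[0,1]$, so that $X_t\in[0,1]$ and $|a_t|\le1$. Write $S_t=\sum_{s\le t}[a_s]_-$.

*Step 1. For every $K>0$ some tree has $\mathbb P(S_T\ge K)\ge1/2$.* Suppose not. When $S$ first reaches $K$, it is below $K+1$, and its further growth is that of a subtree. Induction gives $\mathbb P(S_T\ge n(K+1))\le2^{-n}$ for all trees. Hence $\Lambda\le2(K+1)$ for all trees, and (i) would hold by Lemma 2.2.

*Step 2. A large elementary integral.* Take such a tree with $K\ge40$. Let $\tau$ be the first time at which $S_t\ge K$, or $T$ if there is none. The process $H_t=-\mathbb 1_{\{a_t<0,\ t\le\tau\}}$ is predictable, and $\sum H_t\Delta X_t=S_\tau+R$ with $R=\sum H_t(\Delta X_t-a_t)$. Moreover,
$$\mathbb ER^2\le\mathbb E\sum_{t\le\tau}(\Delta X_t)^2=\mathbb EX_\tau^2-X_0^2-2\,\mathbb E\sum_{t\le\tau}X_{t-1}a_t\le2K+3 .$$
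Chebyshev's inequality gives $\mathbb P(|R|>K/2)\le1/4$, so
$$\mathbb P\Big(\sum H_t\Delta X_t\ge K/2\Big)\ge1/4. \tag{3}$$

*Step 3. Superposition.* Put $\varepsilon_1=1$. Given $\varepsilon_k$, choose a tree satisfying (3) with $K=40k/\varepsilon_k$. Denote its payoff, length, conditional values and integrand by $Y_k$, $T_k$, $X^k$ and $H^k$, and put $\varepsilon_{k+1}=\varepsilon_k/(2T_k)$. Realize this tree by Brownian increments at times $s^k_t\in[1-2^{1-k},1-2^{-k}]$, and let $Y=\sum_k\varepsilon_kY_k$.

At time $s_t^k$ the variables $Y_j$, $j<k$, are known, and $0\le\sum_{j>k}\varepsilon_jY_j\le2\varepsilon_{k+1}$. By (A1), (A3) and positive homogeneity,
$$0\le\mathcal A(Y|\mathcal W_{s^k_t})-\sum_{j<k}\varepsilon_jY_j-\varepsilon_kX^k_t\le2\varepsilon_{k+1}.$$
So, with probability at least $1/4$, the integral of $H^k$ against $\mathcal A(Y|\mathcal W_s)$ is at least $20k-2T_k\varepsilon_{k+1}\ge20k-1$. For a semimartingale on $[0,1]$, the integrals of elementary predictable processes bounded by one are bounded in probability. Hence (iv) fails. □

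By the Kusuoka representation [13], each functional in Theorem 3.1 is an infimum of mixtures $\int\mathbb{AV@R}_\alpha\,dM(\alpha)$, and each such mixture is information monotone. Nevertheless, the four conditions can fail.

**Example 3.2** *(A coherent functional with unbounded reserve)* For a nonempty set $\Sigma\subseteq(0,1)$ let
$$\mathcal A_\Sigma(Y)=\inf_{\alpha\in\Sigma}\big\{(1-\alpha)\mathbb EY+\alpha\,\mathbb{AV@R}_\alpha(Y)\big\}.$$
This is a positively homogeneous acceptability functional satisfying (L) with $p=1$ and $\lambda=2$. For $\Sigma=(0,1)$ it equals $\mathcal A_{1,0}$ (cf. [14]). If $Y\in\{0,1\}$ and $\mathbb P(Y=0)=z$, then
$$\mathcal A_\Sigma(Y)=1-z-\varphi(z),\qquad \varphi(z)=\sup_{\alpha\in\Sigma}\{\min(\alpha,z)-\alpha z\}. \tag{4}$$
The expression in braces has a strict maximum at $\alpha=z$. An isolated point $\alpha$ of $\Sigma$ is therefore the maximizer for all $z$ near $\alpha$, and $\varphi'$ jumps by $-1$ there.

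For $\Sigma=\{\frac12+\frac1n:n\ge4\}$ these jumps accumulate at $1/2$, so $\varphi$ is not a difference of convex functions on $(0,1)$. Thus (ii) fails, and the conditional acceptability of some bounded Brownian payoff is not a semimartingale.

**Proposition 3.3 (Growth)** *Let $Y$ take values in $[0,1]$.*

(a) *If $\mathcal A$ is the minimum of $n$ mixtures of average values-at-risk, then $\mathcal N(Y)\le n$.*

(b) *If (L) holds with $p=1$, then $\Lambda\le\lambda\sqrt T/2$ in every model of length $T$.*

(c) *Both orders are attained. For even $n\ge8$ and $\Sigma=\{\frac1n,\dots,\frac{n-1}n\}$, the functional $\mathcal A_\Sigma$ has $\Lambda\ge n/128$ in a tree of length $n^2/2$ with payoff in $\{0,1\}$.*

**Proof.** (a) Here $X$ is the minimum of $n$ submartingales with values in $[0,1]$, and $a_t$ is at most the drift of one that attains the minimum at time $t-1$. Hence $\mathbb E\sum[a_t]_+\le n$. Appending a period that reveals $Y$ does not decrease $\Lambda$. After doing so, $\mathbb E\sum a_t=\mathbb EY-\mathcal A(Y)\ge0$, and so $\Lambda\le n$.

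(b) With $G_t(y)=\mathbb P(Y\le y|\mathcal F_t)$ we have $|\Delta X_t|\le\lambda\int_0^1|\Delta G_t(y)|\,dy$ and $\sum_t\mathbb E(\Delta G_t(y))^2\le1/4$. Apply the Cauchy–Schwarz inequality.

(c) Let $z_t=\mathbb P(Y=0|\mathcal F_t)$ be a symmetric random walk with step $\delta=1/(2n)$, started at $1/2$ and absorbed at $0$ and $1$. In (4), $\varphi(z)=z(1-z)$ at multiples of $1/n$, and $\varphi(z)=z(1-z)-\delta\min(z,1-z)$ at the midpoints between them. For odd $t$ this gives $[a_{t+1}]_-\ge\delta\,(z_t(1-z_t)-\delta)$. For $t\le n^2/2$ we have $\mathbb E\,z_t(1-z_t)\ge\frac14-t\delta^2\ge\frac18$. Therefore $\Lambda\ge\frac{n^2}4\cdot\frac1{2n}\cdot\frac1{16}$. □

## 4 Functionals with finite information reserve

The proofs in this section replace the unknown payoff by a parameter $y$, estimate the resulting martingales uniformly in $y$, and then substitute $y=Y$.

For a square-integrable martingale $R$ starting at zero, let $\|R\|_*$ be its BMO norm. This is the least $b$ with $\mathbb E_\tau(R_\infty-R_{\tau-})^2\le b^2$ for all stopping times $\tau$. In discrete time, $R_{\tau-}$ means $R_{\tau-1}$. The John–Nirenberg inequality [9] states that $\|R_\infty\|_r\le Cr\|R\|_*$ for $r\ge1$.

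**Lemma 4.1** *Let $R^y$ be such martingales, indexed by a compact interval of length $\ell>0$. Assume that $\|R^y\|_*\le b$ at one endpoint and that $\|R^y-R^z\|_*\le b\sqrt{|y-z|/\ell}$ for all $y,z$. Then $y\mapsto R^y_\infty$ has a continuous version, and*
$$\big\|\sup\nolimits_y|R^y_\infty|\big\|_r\le Crb\qquad(r\ge4).$$

**Proof.** Each of the $2^n$ increments along the $n$-th dyadic partition has $L_r$-norm at most $Crb\,2^{-n/2}$. Their maximum has norm at most $Crb\,2^{n/r-n/2}\le Crb\,2^{-n/4}$. Summing over $n$, as in Kolmogorov's continuity theorem, proves both claims. □

### 4.1 Implicitly defined functionals

**Theorem 4.2** *Let $I\subseteq J$ be nondegenerate compact intervals, let $\ell$ be the length of $J$, and let $\mathcal A:\mathcal P(I)\to J$. Let $g(x,m,y)$ be defined on $J\times I\times I$, convex in $(x,m)$, and Lipschitz in each variable with constant $K\ge1$. Assume that for all $Y$ with values in $I$*
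$$\mathbb E\,g(\mathcal A(Y),\mathbb EY,Y)=0, \tag{5}$$
$$\mathbb E\,g(x,\mathbb EY,Y)\ge x-\mathcal A(Y)\qquad\text{for }x\in J,\ x\ge\mathcal A(Y). \tag{6}$$
*Then (L) holds with $p=1$, and $\mathcal N\le CK^2\ell$ on $\mathcal P(I)$.*

**Proof.** If $x=\mathcal A(Y')\ge\mathcal A(Y)$, then
$$x-\mathcal A(Y)\le\mathbb E\,g(x,\mathbb EY,Y)-\mathbb E\,g(x,\mathbb EY',Y')\le2K\|Y-Y'\|_1 .$$
This is (L). By Lemma 2.2 it suffices to consider trees, and by scaling we may take $\ell=1$. By (5) the function $g$ has a zero, so $|g|\le3K$.

Let $v<\infty$ be the maximum of $\mathbb E_t\sum_{s>t}|a_s|$ over all nodes. We bound $v$. After passing to the subtree at a maximizing node, we have $v=\mathbb E\sum|a_s|$.

Put $m_t=\mathbb E_tY$. For fixed $y\in I$ let $Z^y_t=g(X_t,m_t,y)$, with drift $b^y_t=\mathbb E_{t-1}\Delta Z^y_t$. Jensen's inequality gives
$$b^y_t\ge g(X_{t-1}+a_t,m_{t-1},y)-g(X_{t-1},m_{t-1},y). \tag{7}$$
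In particular $b^y_t\ge-K|a_t|$, and therefore $\mathbb E_t\sum_{s>t}|b^y_s|\le6K(1+v)$. Define
$$H_t=\mathbb 1_{\{a_t>0\}},\qquad R^y_t=\sum_{s\le t}H_s(\Delta Z^y_s-b^y_s).$$

Consider any adapted process $Q$ with $|Q|\le\delta$ whose drift $\beta$ satisfies $\mathbb E_t\sum_{s>t}|\beta_s|\le w$. Then
$$\mathbb E_t\sum_{s>t}(\Delta Q_s)^2=\mathbb E_tQ_T^2-Q_t^2-2\,\mathbb E_t\sum_{s>t}Q_{s-1}\beta_s\le\delta^2+2\delta w .$$
The martingale part of $Q$ has jumps of size at most $2\delta$. Its transform by $H$ thus has squared BMO norm at most $5\delta^2+2\delta w$. Apply this to $Q=Z^y$ with $\delta=3K$, and to $Q=Z^y-Z^z$ with $\delta=K|y-z|$. The hypotheses of Lemma 4.1 follow with $b=9K\sqrt{1+v}$, and hence
$$\mathbb E\sup\nolimits_y|R^y_T|\le CK\sqrt{1+v}.$$

Now substitute $y=Y$. By (5), applied to the conditional laws, $\mathbb E_tZ^Y_t=0$ for every $t$. Thus $\mathbb E[H_t\Delta Z^Y_t]=0$. Integrating (7) against the conditional law of $Y$ at time $t-1$ and using (5) and (6) gives $\mathbb E_{t-1}b^Y_t\ge a_t$ on $\{a_t>0\}$. Consequently
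$$\mathbb E\sum[a_t]_+\le\mathbb E\sum H_tb^Y_t=-\mathbb ER^Y_T\le CK\sqrt{1+v}.$$
It follows that $v=2\,\mathbb E\sum[a_t]_+-\mathbb E(X_T-X_0)\le CK\sqrt{1+v}+1$. Since $v$ is finite, $v\le CK^2$. □

**Example 4.3** (a) *Shortfall functionals.* Let $u:\mathbb R\to\mathbb R$ be concave and nondecreasing with $u(0)=0<u(1)$. Let $\mathcal A(Y)$ be the root $x$ of $\mathbb E\,u(Y-x)=0$, and take $J=I$. The convex function $x\mapsto-\mathbb E\,u(Y-x)$ is at most $-u(1)$ at $\min I-1$. Its slope to the right of the root is therefore at least $u(1)/(\ell+1)$. Theorem 4.2 applies with $g=-(\ell+1)u(y-x)/u(1)$. No smoothness of $u$ is needed.

(b) *Expectiles* [5]. For $u(s)=s-\beta[s]_-$ with $\beta\ge0$, we may take $g=-u(y-x)$. This gives $\mathcal N(Y)\le C(1+\beta)^2\|Y\|_\infty$. Hence conditional expectiles of bounded payoffs are semimartingales in every filtration. The reserve does not vanish in general: for $\beta=1$, revealing $\xi$ in Example 2.5 lowers the expected value from $-1/9$ to $-9/70$.

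(c) *The functionals $\mathbb EY-\mathbb E\,h(\mathbb EY-Y)$ of Proposition 2.4.* Take $g=x-m+h(m-y)$ and $J$ large enough. The reserve is bounded on each $\mathcal P(I)$.

### 4.2 Mean-deviation functionals of order $p>1$

We turn to $\mathcal A_{p,\kappa}$ and to unbounded payoffs. By Lemma 2.2, upper bounds need only be proved for a $\mathcal W_\infty$-measurable $Y$ with finitely many values $y_i$, observed along a finite grid of times.

The following notation is used for all $p\ge1$. Let $h=h_{p,\kappa}$, let $h'$ be its left derivative, and put
$$P^i_t=\mathbb P(Y=y_i|\mathcal W_t),\quad m_t=\mathbb E_tY,\quad U_t=\sum_iP^i_t\,h(m_t-y_i),\quad D_t=U_t^{1/p}.$$
Then $X=m-D$, so $\Lambda$ is the expected sum of the positive drifts of $D$ along the grid.

By the Itô–Tanaka formula, $dh(m-y_i)=h'(m-y_i)\,dm+d\Theta^i$ with increasing $\Theta^i$. Hence $U$ is a martingale plus the process $V=B+\Theta$ of integrable variation, where $V_0=0$ and
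$$dB=\sum_ih'(m-y_i)\,d\langle m,P^i\rangle,\qquad d\Theta=\sum_iP^i\,d\Theta^i\ge0 .$$
Since $P^i_\infty=\mathbb 1_{\{Y=y_i\}}$, every bounded predictable $H$ satisfies
$$\mathbb E\int H\,dB=\mathbb E\,G(Y),\qquad G(y)=\int_0^\infty H\,h'(m-y)\,dm. \tag{8}$$
We write $L^z$ for the local time of $m$ at $z$.

**Theorem 4.4** *Let $p>1$ and $\kappa\in[0,1]$. The reserve of $\mathcal A_{p,\kappa}$ satisfies $\mathcal N(Y)\le C_p\|Y\|_p$ for all $Y\in L_p$.*

**Proof.** *Step 1. A local estimate.* Let $\ell>0$ with $\ell\ge D_0$, and let $\tau\le\infty$ be the first time at which $|m-m_0|=\ell$. We claim that
$$\mathbb E\int_0^\tau|dV|\le C_p\ell^p. \tag{9}$$
We may assume $m_0=0$. Let $H$ be the indicator of the part of $[0,\tau]$ on which the density of $B$ is negative. For $|z|\le\ell$ put $R^z=\int H\mathbb 1_{\{m>z\}}dm$, so that $R^\ell=0$.

By Tanaka's formula, the local time at $z$ accumulated between any stopping time and $\tau$ has conditional expectation at most $2\ell$. The occupation formula then gives $\|R^z-R^{z'}\|_*^2\le2\ell|z-z'|$. By Lemma 4.1, the variable $R^*=\sup_z|R^z_\infty|$ satisfies $\|R^*\|_p\le C_p\ell$.

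For $|u|\le\ell$ we have $h'(u-y)=h'(-\ell-y)+\int_{-\ell}^\ell\mathbb 1_{\{u>z\}}h''(z-y)\,dz$. Also $|h'|\le p\,h^{1-1/p}$, and $h^{1/p}$ is 1-Lipschitz. The stochastic Fubini theorem yields
$$|G(y)|\le3\max_{|u|\le\ell}|h'(u-y)|\,R^*\le3p\big(h(-y)^{1/p}+\ell\big)^{p-1}R^* .$$
By (8) and Hölder's inequality, $|\mathbb E\int H\,dB|\le3p(D_0+\ell)^{p-1}\|R^*\|_p\le C_p\ell^p$. Furthermore,
$$\mathbb EV_\tau\le\mathbb EU_\tau=\mathbb E\,h(m_\tau-Y)\le(2\ell)^p.$$
Since $\int_0^\tau|dV|\le V_\tau-2\int H\,dB$, this proves (9).

*Step 2. One scale.* Fix $k\in\mathbb Z$ and put $\tau_0=0$. Let $\sigma_n$ be the first time from $\tau_{n-1}$ on at which $D\in[2^k,2^{k+1}]$. Let $\tau_n$ be the first later time at which $|m-m_{\sigma_n}|=2^{k+3}$. On $\{\sigma_n<\infty\}$,
$$\mathbb E_{\sigma_n}|Y-m_{\sigma_n}|=2\,\mathbb E_{\sigma_n}[m_{\sigma_n}-Y]_+\le2D_{\sigma_n}\le2^{k+2}.$$
Doob's inequality gives $\mathbb P(\tau_n<\infty|\mathcal W_{\sigma_n})\le1/2$. With $D^*=\sup_tD_t$, it follows that $\sum_n\mathbb P(\sigma_n<\infty)\le2\,\mathbb P(D^*\ge2^k)$.

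By the strong Markov property, (9) applies conditionally at each $\sigma_n$ with $\ell=2^{k+3}$. The intervals $[\sigma_n,\tau_n]$ cover the times at which $D\in[2^k,2^{k+1}]$. Therefore
$$\mathbb E\int\mathbb 1_{\{2^k\le D\le2^{k+1}\}}|dV|\le C_p2^{kp}\,\mathbb P(D^*\ge2^k). \tag{10}$$

*Step 3. Summation.* By Itô's formula and concavity, $(U+\varepsilon)^{1/p}$ is a supermartingale plus $\frac1p\int(U+\varepsilon)^{1/p-1}dV$. After the first zero of $D$, the payoff is known and $V$ is constant. Letting $\varepsilon\to0$ on the fixed grid and using (10), we obtain
$$\Lambda\le\mathbb E\int\mathbb 1_{\{D>0\}}D^{1-p}|dV|\le C_p\sum_k2^k\,\mathbb P(D^*\ge2^k)\le C_p\,\mathbb ED^*.$$
Finally $D_t^p\le2^p\,\mathbb E_t|Y|^p$, so $\mathbb P(D^*>s)\le(2\|Y\|_p/s)^p$ by Doob's inequality. As $p>1$, this gives $\mathbb ED^*\le C_p\|Y\|_p$. □

### 4.3 The mean-absolute semideviation

For $p=1$ the reserve can be infinite although the functional is finite. Put $I_0=[0,2)$, $I_k=[2^k,2^{k+1})$ for $k\ge1$, and
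$$\pi_k=2^k\,\mathbb P(Y\in I_k).$$
For $Y\ge0$ we have $\sum_k\pi_k\le1+\mathbb EY$. Terms with $\pi_k=0$ are omitted from the sums below.

**Theorem 4.5** *Let $Y\ge0$ be integrable. The reserve $\mathcal N(Y)$ of $\mathcal A_{1,0}$ is finite if and only if*
$$\sum_k\pi_k\log^+(1/\pi_k)<\infty. \tag{11}$$
*Moreover,*
$$\mathcal N(Y)\le C(1+\mathbb EY)\sum_k\pi_k\big(1+\log^+(1/\pi_k)\big). \tag{12}$$

**Proof.** Here $D=U$, $h'=\mathbb 1_{(0,\infty)}$ and $\Theta^i=\frac12L^{y_i}$.

*Step 1. The upper bound.* Let $Y$ take finitely many values, and let $H$ be the indicator of the set on which the density of $B$ is negative. We have $\mathbb EV_\infty=-U_0\le0$ and $\mathbb E\int H\,dm=0$. With (8) this gives
$$\Lambda\le\mathbb E\int[dV]_+\le\mathbb E\int[dV]_-\le-\mathbb E\int H\,dB=\mathbb E\,\tilde G(Y),\qquad\tilde G(y)=\int_0^\infty H\mathbb 1_{\{m\le y\}}dm .$$
For $y$ in the closure of $I_j$ let $R^{j,y}=\int H\mathbb 1_{\{m\in I_j,\ m\le y\}}dm$, and let $R_j^*=\sup_y|R^{j,y}_\infty|$. On $\{Y\in I_k\}$ we have $|\tilde G(Y)|\le\sum_{j\le k}R_j^*$.

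Because $Y\ge0$, Tanaka's formula gives $\mathbb E_\sigma(L^z_\infty-L^z_\sigma)\le2\,\mathbb E_\sigma[z-Y]_+\le2z$ for $z\ge0$ and every stopping time $\sigma$. So $\|R^{j,y}-R^{j,z}\|_*^2\le2^{j+2}|y-z|$, and $R^{j,y}=0$ at the left endpoint of $I_j$.

For $j\ge1$ these martingales vanish until $m\ge2^j$, which happens with probability at most $2^{-j}\mathbb EY$. Lemma 4.1, applied from that time on and conditionally on its finiteness, yields
$$\|R_j^*\|_r\le Cr2^j\big((1+\mathbb EY)2^{-j}\big)^{1/r}\qquad(r\ge4).$$
For $j=0$ the same bound follows directly. By Hölder's inequality,
$$\mathbb E\big[R_j^*\mathbb 1_{\{Y\in I_k\}}\big]\le C(1+\mathbb EY)\,r\,(2^{j-k}\pi_k)^{1-1/r}.$$
Choose $r=4+\log^+(1/\pi_k)$, so that $\pi_k^{-1/r}\le e$. Summing over $j\le k$ and then over $k$ bounds $\Lambda$ by the right side of (12).

For general $Y$, apply Lemma 2.2 to $Y_n=2^{-n}\lfloor2^nY\rfloor\mathbb 1_{\{Y<2^n\}}$. This leaves $\pi_k$ unchanged for $1\le k<n$, removes the terms with $k\ge n$, and changes $\pi_0$ by an amount tending to zero. So (12) holds.

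*Step 2. A lower bound for special laws.* Let $\nu$ be a law on $\{0,y_1,\dots,y_n\}$ with $y_1>0$ and $y_{i+1}\ge2y_i$. Put $w_i=y_i\nu(\{y_i\})$ and $W_i=\sum_{j\ge i}w_j$. Assume that all $w_i$ are positive and that $W_1\le y_1$. We claim that
$$\mathcal N(\nu)\ge\tfrac12\sum_iw_i\log(W_i/w_i). \tag{13}$$

We embed $\nu$ by stopping at local times, in the spirit of [6]. Let $m$ be a Brownian motion started at $W_1$ and absorbed at $0$. When it first reaches $y_i$, $i<n$, let it run until it leaves $(0,y_{i+1})$ or until $L^{y_i}$ reaches
$$\gamma_i=\theta_i\log(W_i/w_i),\qquad\theta_i=2y_i(y_{i+1}-y_i)/y_{i+1}\ge y_i .$$
In the latter case stop it. Stop it also on reaching $y_n$, and put $\gamma_n=0$.

Without this stopping, the local time at $y_i$ accumulated before leaving $(0,y_{i+1})$ is exponential with mean $\theta_i$. Given that $y_i$ is reached, the motion therefore stops there with probability $w_i/W_i$. By optional stopping, it goes on to $y_{i+1}$ with probability $(1-w_i/W_i)y_i/y_{i+1}$. Induction shows that $y_i$ is reached with probability $W_i/y_i$. Hence $m_\infty$ has law $\nu$, and we take it as the payoff.

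The supremum of $\Lambda$ over finite grids equals $\mathbb E\int[dV]_+$, since the elementary predictable sets form an algebra that generates the predictable σ-field. The measure $d\Theta$ is carried by the times at which $m$ lies in a finite set. These times are null for $d\langle m\rangle$, and hence for $dB$. Therefore $[dV]_+\ge d\Theta$, and
$$\mathcal N(\nu)\ge\tfrac12\sum_i\mathbb E\int P^i\,dL^{y_i}=\tfrac12\sum_i\mathbb E\big[\mathbb 1_{\{m_\infty=y_i\}}L^{y_i}_\infty\big]=\tfrac12\sum_i\frac{w_i}{y_i}\gamma_i .$$
This implies (13).

*Step 3. Necessity.* Suppose that (11) fails. Choose $k_0\ge1$ with $2^{k_0-1}\ge4\,\mathbb EY$ and $\pi_k\le1/4$ for all $k\ge k_0$. The series diverges along some residue class modulo 3. Let $k_1<k_2<\dots$ be the indices $k\ge k_0$ in this class with $\pi_k>0$.

Fix $n$. Put $E_0=\{Y\le2^{k_0-1}\}$, $E_i=\{Y\in I_{k_i}\}$ for $1\le i\le n$, and $s=\sum_{i=0}^n\mathbb P(E_i)$. By Markov's inequality, $s\ge1/2$. Draw $z_i$ from the law of $Y$ given $E_i$, independently for $i=0,\dots,n$, and put
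$$\nu_z=\frac1s\sum_{i=0}^n\mathbb P(E_i)\,\delta_{z_i}.$$
The average of $\nu_z$ is the law of $Y$ given $\bigcup_iE_i$. Thus (2) gives $\mathcal N(Y)\ge s\inf_z\mathcal N(\nu_z)$.

Translate $\nu_z$ by $-z_0$. Its nonzero atoms $y_i=z_i-z_0$ lie in $[2^{k_i-1},2^{k_i+1}]$, so $y_{i+1}\ge2y_i$. The numbers $u_i=sw_i$ lie in $[\pi_{k_i}/2,\,2\pi_{k_i}]$, so $W_1\le4\,\mathbb EY\le y_1$. Hence (13) applies. With $\bar u_i=\sum_{j\ge i}u_j$ we have
$$\sum_iu_i\log(1/\bar u_i)\le\int_0^\infty\log^+(1/x)\,dx=1.$$
It follows that
$$s\,\mathcal N(\nu_z)\ge\tfrac12\sum_iu_i\log(\bar u_i/u_i)\ge\tfrac12\sum_iu_i\log(1/u_i)-\tfrac12\ge\tfrac18\sum_{i\le n}\pi_{k_i}\log(1/\pi_{k_i})-\tfrac12 .$$
The right side does not depend on $z$ and tends to infinity with $n$. □

By (12) and Theorem 4.4, the mean-semideviations of all orders $p\in[1,\infty)$ satisfy the conditions of Theorem 3.1. We conclude with the moment form of (11).

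**Corollary 4.6** *For $\mathcal A_{1,0}$ and $Y\ge0$, the condition $\mathbb E[Y\log\log(e+Y)]<\infty$ implies $\mathcal N(Y)<\infty$. For every $\psi\ge0$ with $\psi(y)=o(\log\log y)$ as $y\to\infty$, there is an integrable $Y\ge0$ with $\mathbb E[Y\psi(Y)]<\infty$ and $\mathcal N(Y)=\infty$.*

**Proof.** The first claim follows from $\pi_k\log^+(1/\pi_k)\le2\pi_k\log k+k^{-2}$ for $k\ge1$.

For the second, choose disjoint blocks of integers $[n_j,2n_j)$, $n_j\ge3$, on which $1+\psi(2^k)\le2^{-j}\log n_j$. For $k$ in the $j$-th block let $\mathbb P(Y=2^k)=2^{-k}/(n_j\log n_j)$, and put the remaining mass at zero. The $j$-th block contributes at most $2^{-j}$ to $\mathbb E[Y(1+\psi(Y))]$ and at least $1$ to the series (11). □
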